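# Density estimation on an unknown convex support in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbb X_n$ be a sample in $\mathbb R^D$ whose density equals $e^{-V}$ on an unknown convex set $S$, where $V$ is an unknown polynomial of bounded degree. Estimating $S$ takes a number of observations exponential in $D$, and so does the local convex hull boundary correction. We prove that $V$ can be recovered from far fewer observations. When the density is comparable to a log-concave one, for instance when it is bounded above and below on a convex body, $\exp(D^{1/2+o(1)})$ observations suffice. That many are needed even to find the sign of the slope of an affine $V$. For a Gaussian with unknown mean and covariance, restricted to an unknown convex set of non-negligible mass, the sample complexity is $\exp(D^{1/3+o(1)})$. In both problems we determine the logarithm of the sample complexity, for all small accuracies, up to powers of $\ln D$.

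## 1 Introduction

Kernel density estimators, which go back to Rosenblatt (1956) and Parzen (1962), are biased near the boundary of the support. Most corrections take the support as known. The others first locate the boundary from the data and are studied in fixed dimension: see Getz and Wilmers (2004), Berry and Sauer (2017), Aaron and Garrido (2023) and Bertin et al. (2023). We ask how many observations a boundary correction needs as a function of the dimension, and whether the boundary has to be located at all.

Let $\mathbb X_n=\{X_1,\dots,X_n\}\subset\mathbb R^D$ be independent observations with density $f$ and convex support $S$. Write $B(x,r)$ for a closed ball and $|A|$ for the volume of $A$. Let $C_{x,r}$ be the convex hull of the $N_{x,r}$ observations in $B(x,r)$. Of these, $N^o_{x,r}$ lie in its interior and $N^\partial_{x,r}$ on its boundary. Up to two truncations, the estimator of Aaron and Garrido (2023), which builds on Baldin and Reiß (2016), is

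$$\frac{N^o_{x,r}}{(n-N^\partial_{x,r})\,|C_{x,r}|}.\tag{1}$$

They prove the minimax rate at interior points when $D\le7$, and the rate $n^{-1/(D+4)}$ up to the boundary. The correction works because observations are counted in a set that is known to lie inside $S$.

In high dimension this set is too small. The hull of $N$ points of a ball fills at most a fraction $N2^{-D}$ of it (Elekes, 1986). For $N$ uniform points in the window, the expectation of $N^o_{x,r}$ is thus at most $N^22^{-D}$, and (1) is usually zero when $N\ll2^{D/2}$. A better support estimator does not help, since estimating a convex support to fixed accuracy requires $e^{cD}$ observations (Kur et al., 2019, improving on Goyal and Rademacher, 2009).

**Density on an arbitrary convex support.** Suppose that $f=e^{-V}$ on $S$, where $V$ is an unknown polynomial. This covers truncated Gaussian and exponential distributions, and it is the local model of a smooth density (Loader, 1996). We want to estimate $V$, that is, the values of the density on its support. For constant $V$ this amounts to estimating $|S|$, for which Eldan (2011) proved a lower bound $\exp(D^c)$ with a small constant $c$.

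A non-constant $V$ raises a problem of identification. A convex set can have so many facets that, at the resolution of the sample, it acts as a smooth attenuation of the density. A decrease in the observed frequencies may then come from $V$ or from $S$. Section 2 shows when the two causes can be separated. For a fixed degree and a fixed small accuracy:

1. $\exp(C\sqrt D\ln D)$ observations suffice to estimate $V$ (Theorem 1).
2. $\exp(c\sqrt D)$ observations are needed to decide whether $f$ increases or decreases in a given direction (Theorem 2).

Applied in a window, the estimator corrects the boundary bias of smooth densities (Corollary 1).

**Truncated Gaussian densities.** The first numerical example of Aaron and Garrido is a Gaussian restricted to a convex set. When the set is known and has mass at least a constant $\alpha$, polynomially many observations determine the Gaussian (Daskalakis et al., 2018). Unknown sets were treated by Kontonis et al. (2019) and Lee et al. (2024), using polynomial approximations of the set. For convex sets this gives $D^{O(\sqrt D)}$ observations at best, with an exponent that grows polynomially in the inverse accuracy. Merely detecting a convex truncation of a known Gaussian takes $O(D)$ observations (De et al., 2023).

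Section 3 shows that, for fixed $\alpha$ and fixed small accuracy, the sample complexity lies between $\exp(cD^{1/3})$ and $\exp(CD^{1/3}\ln^{4/3}D)$. To our knowledge, no superpolynomial lower bound was known for this problem.

**Method.** We replace the hull by a finite dictionary of polynomial images of a Gaussian vector. Every convex set of interest nearly contains one of them, which we call a *core*. At smoothing level $t$, the polynomials have degree about $1/t$. The sample visits a core with probability about $e^{-tD}$ in general, and $e^{-t^2D}$ in the Gaussian case. Balancing the two costs gives the exponents $1/2$ and $1/3$.

We never find out which elements of the dictionary lie inside $S$. Instead we fit several models, and keep one whose support $S'$ captures a small fraction of a fresh sample. Then $S\cap S'$ is convex and has a core of its own. On this core neither density is attenuated, so the two polynomials must agree.

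Several ingredients are borrowed.

- The Jensen inequality for the Jacobian of a transport map comes from Knothe (1957) and McCann (1997).
- Hermite truncation was applied to convex sets by Klivans et al. (2008).
- The fitting step is the minimum distance method of Yatracos (1985).
- Extrapolation of log-polynomial densities from a known subset appears in Daskalakis et al. (2021).
- The lower bounds follow Eldan's (2011) scheme of random deletions, which we implement with the Poisson representation of Brown and Resnick (1977).

All our results concern sample size. The estimator is not computationally efficient, and the logarithmic gaps between the bounds remain open.

## 2 Arbitrary convex support

### 2.1 Main Results

Throughout, $D\ge2$, and $c,C$ are positive absolute constants. For a density $g$ we write $g(A)=\int_Ag$. The boundary of a convex set is negligible, so we take versions of the densities for which $\{f>0\}$ is open whenever this is convenient.

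**Definition 1.** Let $p\ge1$ be an integer, $\Lambda\ge1$ and $\eta\ge0$. A density $f$ belongs to the model $\mathcal M(p,\Lambda,\eta)$ if there are a log-concave density $h$ and a polynomial $V$ of degree at most $p$ such that:

1. $\Lambda^{-1}h\le f\le\Lambda h$;
2. $|\ln f+V|\le\eta$ on the convex set $S=\{h>0\}$.

None of $h$, $V$, $S$ is known. We assume nothing about the position, the size or the smoothness of $S$.

**Definition 2.** If $h$ has mean $m_h$ and covariance $\Sigma_h$, its ellipsoid is
$$E_h=\{x:\ \|\Sigma_h^{-1/2}(x-m_h)\|\le D+1\}.$$

By Markov's inequality, $h(E_h)\ge1-1/D$. If $f$ is bounded above and below on a convex body, we may take $h$ uniform. Then $E_h$ contains the whole closed support (Proposition 2 in Appendix A).

We now define the estimator. Given an accuracy $\varepsilon\in(0,1/2]$ and tuning parameters $t\in(0,1]$ and $\kappa\in(0,D]$, put

$$M=100\Lambda(D+1)^2,\qquad R=M^4,\qquad \eta=\varepsilon R^{-5p},\qquad \ell=\ln(1/\eta),$$
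$$k=\lceil2\ell/t\rceil,\qquad L=2\kappa+6+2\ln\Lambda,\qquad \tau=\eta e^{-10L}/3.\tag{2}$$

Thus $\ell$ is of order $\ln(1/\varepsilon)+p\ln(D\Lambda)$.

Let $G$ have the standard Gaussian law $\gamma$ on $\mathbb R^D$, and let $U$ be independent of $G$ and uniform on $B(0,1)$. Consider the polynomial maps $Q:\mathbb R^D\to\mathbb R^D$ of degree at most $k$ with $\|Q\|_{L^2(\gamma)}\le R^3$. Fix an $\eta^2R^3$-net $Q_1,\dots,Q_J$ of this Euclidean ball. By the volumetric bound, we can take

$$\ln J\le3\ell D\binom{D+k}{k}.\tag{3}$$

Let $\nu_j$ be the density of $Q_j(G)+U/R$. Let $\mathcal B$ be the class of all sets

$$\{\nu_j>e^{q_1}\}\cap\{q_2>0\},\qquad j\le J,\quad q_1,q_2\text{ polynomials of degree at most }p.$$

For a signed measure $\mu$, put $\|\mu\|_{\mathcal B}=\sup_{A\in\mathcal B}|\mu(A)|$.

Let $\mathcal F_j$ be the family of pairs $(f',V')$, where $f'$ is a density and $V'$ is a polynomial of degree at most $p$, such that $S'=\{f'>0\}$ is open and convex and

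$$B(0,1)\subset S',\qquad |\ln f'+V'|\le\eta\ \text{ on }S',\qquad \nu_j(S')\ge1-\eta.$$

In each nonempty $\mathcal F_j$, fix a sequence whose densities are $L^1$-dense in that family. The estimator is computed in three steps.

1. **Normalization.** Let $\lambda_0,\dots,\lambda_D$ be the barycentric coordinates with respect to the first $D+1$ observations, and let
$$\Phi(x)=D(D+1)\Big(\lambda_i(x)-\tfrac1{D+1}\Big)_{1\le i\le D}.$$
Apply $\Phi$ to the other observations. Split them into two groups of size $\lfloor(n-D-1)/2\rfloor$, with empirical measures $\mathbb P^{(1)}$ and $\mathbb P^{(2)}$.

2. **Fitting.** For each $j$, let $(f_j,V_j)$ be the first pair in the sequence for $\mathcal F_j$ such that $\|f_j-\mathbb P^{(1)}\|_{\mathcal B}\le2\tau$. Discard $j$ if there is none. Put $S_j=\{f_j>0\}$.

3. **Validation.** Take the first remaining $j$ with $\mathbb P^{(2)}(S_j)\ge e^{-L}/8$, and return
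$$\hat V=V_j\circ\Phi-\ln|\det\Phi|.$$

If the procedure returns nothing, put $\hat V=0$.

**Theorem 1.** *Choose $t=\min\{1,(\ell\ln D/D)^{1/2}\}$ and $\kappa=tD$. If*
$$n\ge n_0:=\varepsilon^{-2}(D\Lambda)^{Cp}\exp\big(C\sqrt{D\,\ell\ln D}\big),$$
*then, for every $f\in\mathcal M(p,\Lambda,\eta)$,*
$$\mathbb P\Big(\sup_{E_h}|\hat V-V|\le\varepsilon\Big)\ge0.9.\tag{4}$$

The exponent cannot be improved, even for affine $V$.

**Theorem 2.** *There is an absolute constant $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$, any estimator satisfying (4) for every $f\in\mathcal M(1,1,0)$ needs*
$$n\ge\max\Big\{c\,\varepsilon^{-2},\ \exp\big(c\sqrt{D\ln(1/\varepsilon)}\big)\Big\}.$$

The proof uses only densities proportional to $e^{\pm3\varepsilon x_1}$ on their support, and shows that the sign cannot be found. The difficulty therefore remains if the normalizing constant is ignored. For fixed $p$ and $\Lambda$, the two theorems show that the logarithm of the sample complexity is $\sqrt{D\ln(1/\varepsilon)}+\ln(1/\varepsilon)$, up to a factor of order $\ln D$.

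Localizing the estimator gives a counterpart of (1) that needs only subexponentially many points in the window.

**Corollary 1.** *Let $f$ be supported by a convex body $S$, with $\sup_Sf\le\Lambda\inf_Sf$. Let $x\in S$ and $r>0$. Suppose that $\ln f$ is within $\eta$ of a polynomial of degree at most $p$ on $S\cap B(x,r)$, and that $nf(B(x,r))\ge2n_0$. Compute the estimator $\hat V_{x,r}$ of Theorem 1 from the observations in $B(x,r)$, and put*
$$\hat f_r(x)=\frac{N_{x,r}}n\,e^{-\hat V_{x,r}(x)}.$$
*Then $|\ln\hat f_r(x)-\ln f(x)|\le3\varepsilon$ with probability at least $0.8$.*

To compare with the classical setting, fix $D$ and $S$, and let $\ln f$ be $\beta$-Hölder. Take $p=\lceil\beta\rceil$ and $\varepsilon$ a large multiple of $r^\beta$. Then $n_0=\varepsilon^{-2-o(1)}$, and $f(B(x,r))$ is of order $r^D$ uniformly on $S$. Corollary 1 gives the error $n^{-\beta/(2\beta+D)+o(1)}$ at each point of $S$, corners included, in every dimension.

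### 2.2 Proofs

#### 2.2.1 Notations

We write $\operatorname{Ent}$ for differential entropy, $\operatorname{KL}$ for Kullback–Leibler divergence and $\operatorname{TV}$ for total variation distance. Put $W=-\ln h$, which is convex on $S$. The Ornstein–Uhlenbeck operator is
$$P_tF(z)=\mathbb E\,F\big(e^{-t}z+\sqrt{1-e^{-2t}}\,G\big).$$
It preserves $\gamma$-integrals, maps $L^2(\gamma)$ to smooth functions, and multiplies the Hermite component of degree $i$ by $e^{-it}$.

The model is invariant under affine maps. By Lemma 5 in Appendix A, after Step 1 we have, with probability at least $0.98$,

$$B(0,1)\subset S,\qquad \sup_{B(0,1)}W-\inf W\le R,\qquad \int\|x\|^2h\le R^2,\qquad E_h\subset B(0,R).\tag{5}$$

In Sections 2.2.2 and 2.2.3 we work in these coordinates and assume (5).

Let $K$ be open and convex with $B(0,1)\subset K\subset S$, and let $\mu=h\mathbb 1_K/h(K)$. The marginal density $\mu_i$ of the first $i$ coordinates is log-concave. It is therefore positive and continuous on the corresponding projection of $K$. Put $\mu_0=1$.

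The *Knothe map* $T:\mathbb R^D\to K$ is defined recursively. Its component $T_i(z_1,\dots,z_{i-1},\cdot)$ is the increasing map that sends the one-dimensional standard Gaussian law to the conditional law under $\mu$ of $x_i$ given $(x_1,\dots,x_{i-1})=(T_1,\dots,T_{i-1})$. Then $T(G)$ has density $\mu$. Moreover $T_i$ is $\mathcal C^1$ in $z_i$, with

$$\partial_iT_i(z)=\frac{e^{-z_i^2/2}}{\sqrt{2\pi}}\ \frac{\mu_{i-1}(T_1,\dots,T_{i-1})}{\mu_i(T_1,\dots,T_i)}>0.\tag{6}$$

Since $K$ is convex, $P_tT$ also takes its values in $K$. Jensen's inequality gives
$$\Delta(K):=\mathbb E\,W(T(G))-\mathbb E\,W(P_tT(G))\ge0.$$
We call $\kappa$ *admissible* if, in all affine coordinates satisfying (5) and for all such $K$,

$$tD-\Delta(K)\le\kappa+2\ln(1/h(K)).\tag{7}$$

In particular, $\kappa=tD$ is always admissible.

Finally, a density $\nu$ is an *$L'$-core* of $K$ if
$$\nu(K^c)\le\eta\qquad\text{and}\qquad\int\min(\nu,e^{L'}f)\ge\tfrac13.$$
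The first condition says that $\nu$ lies almost inside $K$. The second says that the sample visits it. Both remain true when $L'$ increases.

#### 2.2.2 Existence of cores

**Lemma 1.** *The vector $P_tT(G)$ has a density, and $\operatorname{Ent}(P_tT(G))\ge\operatorname{Ent}(\mu)-tD$.*

*Proof.* Log-concave densities have finite entropy. Hence, by (6), each $\ln\partial_iT_i$ is $\gamma$-integrable, and
$$\sum_i\mathbb E\ln\partial_iT_i(G)=\operatorname{Ent}(\mu)-\operatorname{Ent}(\gamma).$$
The smooth function $P_tT_i$ depends only on $z_1,\dots,z_i$. By Tonelli's theorem, for $a>0$,
$$P_tT_i(z+ae_i)-P_tT_i(z)=\int_0^ae^{-t}P_t(\partial_iT_i)(z+ue_i)\,du>0.$$
Thus $P_tT$ is triangular and injective. Almost everywhere, its Jacobian equals $\prod_ie^{-t}P_t(\partial_iT_i)>0$. The change of variables formula and Jensen's inequality give
$$\operatorname{Ent}(P_tT(G))=\operatorname{Ent}(\gamma)-tD+\sum_i\mathbb E\ln P_t(\partial_iT_i)(G)\ge\operatorname{Ent}(\gamma)-tD+\sum_i\mathbb E\ln\partial_iT_i(G).$$
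The right side is $\operatorname{Ent}(\mu)-tD$. ∎

**Lemma 2.** *Let $\kappa$ be admissible. Let $K$ be open and convex, with $B(0,1)\subset K\subset S$ and $b:=\ln(1/h(K))\le R$. Then some $\nu_j$ is an $(L+6b)$-core of $K$.*

*Proof.* We first build a core outside the dictionary. Put
$$F=(1-1/R)P_tT,\qquad Z=F(G)+U/R,$$
and let $\nu$ be the density of $Z$. By convexity, $Z\in K$. Adding an independent vector cannot decrease entropy, so Lemma 1 gives
$$\operatorname{Ent}(Z)\ge\operatorname{Ent}(\mu)-tD+D\ln(1-1/R)\ge\operatorname{Ent}(\mu)-tD-1.$$
By (5) and the convexity of $W$,
$$\mathbb EW(Z)\le\mathbb EW(P_tT(G))+R^{-1}\big(\sup\nolimits_{B(0,1)}W-\inf W\big)\le\mathbb EW(T(G))-\Delta(K)+1.$$
Since $-\ln\mu-W$ is constant on $K$, we obtain from (7)
$$\operatorname{KL}(\nu\|\mu)=\operatorname{Ent}(\mu)-\operatorname{Ent}(Z)+\mathbb EW(Z)-\mathbb EW(T(G))\le\kappa+2b+2.$$
As $\mu\le\Lambda e^bf$, it follows that $\operatorname{KL}(\nu\|f)\le\kappa+3b+2+\ln\Lambda$.

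The negative part of $\ln(\nu/f)$ has $\nu$-integral at most $\int f=1$. Its positive part therefore has $\nu$-integral at most $(L+6b)/2$. By Markov's inequality,

$$\int\min(\nu,e^{L+6b}f)\ge\nu\big(\{\nu\le e^{L+6b}f\}\big)\ge\tfrac12.\tag{8}$$

We now approximate $\nu$ within the dictionary. Let $\sigma_i^2=\int x_i^2h$. By Proposition 2, $\mu(|x_i|>u\sigma_i)\le e^{R+1-u}$. Under $\mu$, the variable $|x_i|/\sigma_i$ is thus stochastically dominated by $R+1$ plus a standard exponential variable, so its $L^2$ norm is at most $R^2$. With (5), this gives $\|T\|_{L^2(\gamma)}\le R^3$.

Consequently, the Hermite projection of $F$ on degrees at most $k$ has norm at most $R^3$, and it lies within $e^{-tk}R^3\le\eta^2R^3$ of $F$. Some $Q_j$ therefore satisfies $\|F-Q_j\|_{L^2(\gamma)}\le2\eta^2R^3$.

The uniform laws on two balls of radius $1/R$ whose centers are at distance $a$ differ in total variation by at most $1-(1-Ra)_+^D\le DRa$. Hence
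$$\operatorname{TV}(\nu,\nu_j)\le2DR^4\eta^2\le\eta.$$
So $\nu_j(K^c)\le\eta$. Replacing $\nu$ by $\nu_j$ lowers the integral in (8) by at most $\eta\le1/6$. ∎

#### 2.2.3 Identification on a common core

**Lemma 3.** *Let $f'$ be a density, $S'=\{f'>0\}$, and $V'$ a polynomial of degree at most $p$ with $|\ln f'+V'|\le\eta$ on $S'$. Suppose that some $\nu_j$ is an $L'$-core of $K=S\cap S'$, and that $\|f-f'\|_{\mathcal B}\le\eta e^{-L'}$. Then $\sup_{B(0,R)}|V-V'|\le\varepsilon$.*

*Proof.* Put
$$q=V-V',\qquad w=\min(\nu_je^V,e^{L'}),\qquad\tilde\nu=we^{-V}.$$
Then $e^{-\eta}\min(\nu_j,e^{L'}f)\le\tilde\nu\le\nu_j$. So $\tilde\nu$ has total mass between $0.3$ and $1$, and $\tilde\nu(K^c)\le\eta$.

For $0<u<e^{L'}$, the sets $\{w>u,\ q>0\}$ and $\{w>u,\ q<0\}$ belong to $\mathcal B$. Integrating over $u$ gives

$$\int\chi\,\tilde\nu=\int w\operatorname{sgn}(q)\,(f'-f)\le2\eta,\qquad\text{where }\chi=\operatorname{sgn}(q)\,e^V(f'-f).\tag{9}$$

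We bound $\chi$ from below.

- On $K\cap\{q>0\}$, we have $\chi\ge e^{q-\eta}-e^\eta\ge q-3\eta$.
- On $K\cap\{q<0\}$, we have $\chi\ge e^{-\eta}-e^{\eta-|q|}\ge\frac12\min(|q|,1)-3\eta$.
- Everywhere, $\chi\ge-2$. Indeed $e^Vf\le e^\eta$ everywhere, and $e^Vf'\le e^\eta$ where $q<0$.

Inserting these bounds in (9) yields $\frac12\int_K\min(|q|,1)\,\tilde\nu\le7\eta$, and hence
$$\int\min(|q|,1)\,\tilde\nu\le15\eta.$$
Let $A=\{|q|\le150\eta\}$. Markov's inequality gives $\tilde\nu(A^c)\le0.1$, so $\nu_j(A)\ge0.2$.

The density $\nu_j$ is a mixture of the uniform densities on the balls $B(Q_j(G),1/R)$, and $\mathbb P(\|Q_j(G)\|>4R^3)\le1/16$. There is therefore a point $z$ with $\|z\|\le4R^3$ such that $A$ fills at least one tenth of $B(z,1/R)$. Since $B(0,R)\subset B(z,5R^3)$, Proposition 3 gives
$$\sup_{B(0,R)}|q|\le(10R^4)^p(40D)^p\,150\eta\le R^{5p}\eta=\varepsilon.\qquad∎$$

**Proposition 1.** *Let $f\in\mathcal M(p,\Lambda,\eta)$ and let $\kappa$ be admissible. Then (4) holds as soon as*
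$$n\ge C\,\eta^{-2}\Lambda^{40}e^{40\kappa}\,\ell D\binom{D+k}{k}.\tag{10}$$

*Proof.* Condition on Step 1 and assume (5). We first control the two empirical measures.

Put $v=\binom{D+p}p+1$. For fixed $j$, each of the two families of sets whose intersections form $\mathcal B$ has Vapnik–Chervonenkis (VC) dimension at most $v$. Indeed, on $\{\nu_j>0\}$ and on $\mathbb R^D$ respectively, they consist of positivity sets of a vector space of dimension at most $v$. By Sauer's lemma, $\mathcal B$ has at most $J(eN/v)^{2v}$ traces on $N\ge v$ points. Its VC dimension is thus at most $C(v+\ln J)$. By (3) and $k\ge p$, this is at most $C\ell D\binom{D+k}k$.

For a class of VC dimension $v'$, the expected uniform deviation of the empirical measure of $N$ observations is at most $C\sqrt{v'/N}$ (Devroye and Lugosi, 2001, Chapters 3 and 4). The supremum is measurable here, since rational coefficients suffice. By (10) and Markov's inequality, with probability at least $0.96$,
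$$\|\mathbb P^{(1)}-f\|_{\mathcal B}\le\tau.\tag{11}$$
The sets $S_j$ do not depend on the second group. By Hoeffding's inequality and a union bound, with probability at least $0.96$,
$$|\mathbb P^{(2)}(S_j)-f(S_j)|\le e^{-L}/16\quad\text{for all }j\text{ not discarded}.\tag{12}$$
Assume (11) and (12).

*Some index passes the validation.* Lemma 2 with $K=S$ provides an $L$-core $\nu_j$ of $S$. Then $(f,V)\in\mathcal F_j$, so by (11) and $L^1$-density this $j$ is not discarded. The fitted support satisfies $\nu_j(S_j^c)\le\eta$. Therefore
$$f(S_j)\ge e^{-L}\int_{S_j}\min(\nu_j,e^Lf)\ge e^{-L}\big(\tfrac13-\eta\big)\ge e^{-L}/4,$$
and $j$ passes by (12).

*Every index that passes is accurate.* If $j$ passes, then $f(S_j)\ge e^{-L}/16$. The convex set $K=S\cap S_j$ contains $B(0,1)$, and
$$\ln(1/h(K))\le L+\ln(16\Lambda)\le\tfrac32L\le R.$$
By Lemma 2, some element of the dictionary, not necessarily $\nu_j$, is a $10L$-core of $K$. Also $\|f-f_j\|_{\mathcal B}\le3\tau=\eta e^{-10L}$. Lemma 3 gives $|V_j-V|\le\varepsilon$ on $B(0,R)$, which contains $E_h$.

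The three exceptional events have total probability at most $0.1$. Returning to the original coordinates proves (4). ∎

#### 2.2.4 Random supports that hide a slope

Put $d=D-1$ and write $x=(u,y)\in\mathbb R\times\mathbb R^d$. Let $0<\delta\le10^{-8}$, $\ell_0=\ln(1/\delta)$ and $0<r_0<r_1$. Let $\pi=\pi_1\otimes\pi_2$ be a positive probability density on $\Omega=[-1,1]\times B(0,r_1)$, with $\pi_1$ even. Put $g_\pm=e^{\pm\delta u}\pi$, and
$$\lambda^2=\frac{\ell_0}{2(r_1^2-r_0^2)},\qquad \sigma=\pi_2(\|y\|<r_0),\qquad \zeta=\iint e^{-\lambda^2\|y-y'\|^2/8}\,\pi_2(dy)\,\pi_2(dy').$$

**Lemma 4.** *Suppose that a test based on $n$ observations from $g_\pm\mathbb 1_S/g_\pm(S)$ finds the sign with probability at least $0.9$, for every convex $S\subset\Omega$ with $\pi(S)\ge0.9$. Then*
$$n\ge\delta^{-2}/2\qquad\text{and}\qquad n(\sqrt\zeta+\sigma)\ge1/3.$$

*Proof.* For $S=\Omega$, the divergence between the two laws is
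$$2\delta\,\frac{\int u\sinh(\delta u)\,\pi_1}{\int\cosh(\delta u)\,\pi_1}\le2\delta^2.$$
Pinsker's inequality gives the first bound. For the second, we construct random supports.

*Construction.* Put $v(y)=\lambda^2(\|y\|^2-r_0^2)/2$, $v_+=\max(v,0)$, $b_\pm(u)=3+u^2\pm u$, and
$$\phi_\pm=\delta e^v\big(5e^{v_+}+b_\pm(u)e^{-v_+}\big),\qquad \psi_\pm=\ln\phi_\pm-\lambda^2\|y\|^2/2.$$
On $\Omega$ we have $v\le\ell_0/4$ and $0<b_\pm\le5$, so $\phi_\pm\le10\sqrt\delta$.

The functions $\psi_\pm$ are convex. To see this, note that $b_\pm b_\pm''-(b_\pm')^2=5-2u^2\mp2u>0$ on $[-1,1]$, so $b_\pm$ is log-convex. Hence $(u,s)\mapsto\ln(5e^s+b_\pm(u)e^{-s})$ is convex. It is also nondecreasing in $s\ge0$. Up to a constant, $\psi_\pm$ is obtained by substituting for $s$ the nonnegative convex function $v_+(y)$.

Fix a sign and omit it from the notation. Let $(\xi_i,a_i)_i$ be a Poisson process on $\mathbb R^d\times\mathbb R$ with intensity $\Pi=\gamma_d(d\xi)\,e^a\,da$, where $\gamma_d$ is the standard Gaussian law. Define the convex set
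$$S=\{x\in\Omega:\ \lambda\langle\xi_i,y\rangle+\psi(x)\le a_i\text{ for all }i\}.$$
A point $x\in\Omega$ belongs to $S$ exactly when the process avoids $A_x=\{(\xi,a):a<\lambda\langle\xi,y\rangle+\psi(x)\}$. Integrating first in $a$, and bounding a minimum by a geometric mean, we find
$$\Pi(A_x)=\phi(x),\qquad \Pi(A_x\cap A_{x'})\le\sqrt{\phi(x)\phi(x')}\;e^{-\lambda^2\|y-y'\|^2/8}.\tag{13}$$
In particular, $\mathbb E\,\pi(\Omega\setminus S)\le10\sqrt\delta$, so $\mathbb P(\pi(S)<0.9)\le0.01$.

Let $\mathbb Q$ be the density of the sample obtained by drawing $S$ and then $n$ observations from $g\mathbb 1_S/g(S)$. If $g(S)=0$, draw the observations from $\pi$. The assumed test errs with probability at most $0.11$ under each sign, so
$$\operatorname{TV}(\mathbb Q_+,\mathbb Q_-)\ge0.78.\tag{14}$$

*Comparison with a product law.* Let $Z_0=\int ge^{-\phi}$ and $\bar f=ge^{-\phi}/Z_0$. Note that $\bar f\le2\pi$. Fix $x_1,\dots,x_n\in\Omega$, and let $\mathcal E$ be the event that they all belong to $S$. With $A=\bigcup_iA_{x_i}$,
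$$\mathbb P(\mathcal E)=e^{-\Pi(A)}\ge\prod_ie^{-\phi(x_i)}.$$
Given $\mathcal E$, the process is Poisson on the complement of $A$. Using $e^s\le1+2s$ on $[0,1]$, we get
$$\mathbb E[g(S)\mid\mathcal E]=\int g(x)\,e^{-\phi(x)+\Pi(A_x\cap A)}\,dx\le Z_0(1+2\Theta),$$
where $\Theta=\sum_i\int\Pi(A_x\cap A_{x_i})\,\bar f(x)\,dx$.

By Fubini's theorem, $\mathbb P(\mathcal E,\ g(S)=0)=0$ for almost all $(x_i)$. For those, Jensen's inequality gives
$$\mathbb Q(x_1,\dots,x_n)\ge\mathbb P(\mathcal E)\,\mathbb E[g(S)^{-n}\mid\mathcal E]\prod_ig(x_i)\ge(1+2\Theta)^{-n}\prod_i\bar f(x_i).$$
By (13), it follows that
$$\operatorname{KL}(\bar f^{\otimes n}\|\mathbb Q)\le2n^2\cdot10\sqrt\delta\cdot4\zeta\le n^2\zeta.$$
Hence $\operatorname{TV}(\bar f^{\otimes n},\mathbb Q)\le n\sqrt\zeta$.

*Comparison of the two signs.* The symmetry $u\mapsto-u$ shows that $Z_0$ is the same for both signs. Where $\|y\|\ge r_0$,
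$$\pm\delta u-\phi_\pm=-\delta(5e^{2v}+3+u^2),$$
so $\bar f_+=\bar f_-$ there. Thus $\operatorname{TV}(\bar f_+,\bar f_-)\le2\sigma$, and
$$\operatorname{TV}(\mathbb Q_+,\mathbb Q_-)\le2n(\sqrt\zeta+\sigma).$$
Together with (14), this proves the second bound. ∎

We will bound $\zeta$ by a Gaussian integral. If $\pi_2\le2\sqrt d\,\gamma_d$ as measures and $\lambda^2\le1/2$, then
$$\zeta\le4d\,(1+\lambda^2/2)^{-d/2}\le4d\,e^{-\lambda^2d/5}.\tag{15}$$

#### 2.2.5 Proof of main Theorems and Corollary

**Proof of Theorem 1.** The value $\kappa=tD$ is admissible, and it is at most $\sqrt{D\ell\ln D}$. We have $k\le3\ell/t$ and
$$\ln\binom{D+k}k\le\min\big\{2k\ln D,\ 2\sqrt{Dk}\big\}.\tag{16}$$
The first bound follows from $\binom{D+k}k\le(D+1)^k$. The second follows from $\binom{D+k}k\le(1+D/k)^k(1+k/D)^D$ and $\ln(1+s)\le\sqrt s$.

Use the first bound when $t<1$ and the second when $t=1$. In both cases, $\ln\binom{D+k}k\le6\sqrt{D\ell\ln D}$. Moreover $\eta^{-2}\Lambda^{40}\le\varepsilon^{-2}(D\Lambda)^{Cp}$. So $n\ge n_0$ implies (10), and Proposition 1 applies. ∎

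**Proof of Theorem 2.** Take $\delta=3\varepsilon$, $r_1=\sqrt d$ and $\pi$ uniform on $\Omega$. The densities $f$ of Lemma 4 belong to $\mathcal M(1,1,0)$, with $h=f$ and $V=\mp\delta u+\text{const}$.

We claim that $\pm e_1/2\in E_f$ whenever $\pi(S)\ge0.9$. Suppose that $e_1/2\notin E_f$. By Chebyshev's inequality, some half-space $H$ containing $e_1/2$ has $f(H)\le(D+1)^{-2}\le1/9$. But $\Omega\cap\{u\ge0\}$ is symmetric about $e_1/2$, so $\pi(H)\ge1/4$. This gives $f(H)\ge0.15e^{-2\delta}>1/9$, a contradiction. The same argument applies to $-e_1/2$.

If (4) holds, the sign of $\hat V(-e_1/2)-\hat V(e_1/2)$ is therefore a test as in Lemma 4. So $n\ge\delta^{-2}/2$. When $\ell_0\ge d$, this also gives $n\ge\exp\sqrt{d\ell_0}$.

Suppose now that $\ell_0<d$. Take $a=\sqrt{\ell_0/d}$ and $r_0^2=(1-a)d$. Then $\lambda^2=a/2$ and $\sigma\le e^{-ad/2}$. On $B(0,\sqrt d)$, the density of $\gamma_d$ is at least $(2\pi e)^{-d/2}$, and Stirling's formula gives $|B(0,\sqrt d)|\ge(2\pi e)^{d/2}/(2\sqrt d)$. Hence (15) applies, and Lemma 4 yields
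$$n\ge\frac{1}{12\sqrt d}\exp\big(\sqrt{d\ell_0}/20\big).$$
For $\varepsilon_0$ small enough, the right side is at least $\exp(\sqrt{d\ell_0}/40)$. Since $d\ge D/2$ and $\ell_0\ge\frac12\ln(1/\varepsilon)$, the theorem follows. ∎

**Proof of Corollary 1.** Put $\Gamma=f(B(x,r))$. We may assume $n_0\ge20\varepsilon^{-2}$. By Chebyshev's inequality, $|N_{x,r}/(n\Gamma)-1|\le\varepsilon/2$ with probability at least $0.9$, and then $N_{x,r}\ge n_0$.

Given $N_{x,r}$, the observations in the window are independent, with density $f\mathbb 1_{B(x,r)}/\Gamma$. This density belongs to $\mathcal M(p,\Lambda,\eta)$, with $h$ uniform on $S\cap B(x,r)$. By Proposition 2, $x\in E_h$. Theorem 1 gives
$$|\hat V_{x,r}(x)+\ln(f(x)/\Gamma)|\le\varepsilon+\eta$$
with conditional probability at least $0.9$. Adding $|\ln(N_{x,r}/(n\Gamma))|\le\varepsilon$ completes the proof. ∎

## 3 Truncated Gaussian densities

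Let $\varphi_{m,\Sigma}$ be the Gaussian density with mean $m$ and positive definite covariance $\Sigma$.

**Definition 3.** For $\alpha\in(0,1/2]$, the model $\mathcal G(\alpha)$ consists of the densities $\varphi_{m,\Sigma}\mathbb 1_S/\alpha_S$, where $m$ and $\Sigma$ are arbitrary, $S$ is convex, and $\alpha_S:=\varphi_{m,\Sigma}(S)\ge\alpha$.

The aim is now to recover the Gaussian before truncation. We use the estimator of Section 2 with different tuning parameters.

**Theorem 3.** *Let $\varepsilon\in(0,1/2]$ and*
$$n\ge\varepsilon^{-2}\alpha^{-C}\exp\Big(CD^{1/3}\Big(\ln D\cdot\ln\frac D{\alpha\varepsilon}\Big)^{2/3}\Big).$$
*There are estimators $\hat m,\hat\Sigma,\hat\alpha$ such that, for every density in $\mathcal G(\alpha)$, with probability at least $0.9$,*
$$\operatorname{TV}(\varphi_{\hat m,\hat\Sigma},\varphi_{m,\Sigma})\le\varepsilon\qquad\text{and}\qquad|\alpha_S/\hat\alpha-1|\le\varepsilon.$$

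**Theorem 4.** *There is an absolute constant $\varepsilon_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$. Any estimator of $\varphi_{m,\Sigma}$ with total variation error at most $\varepsilon$, with probability at least $0.9$ throughout $\mathcal G(\alpha)$, needs*
$$n\ge\max\Big\{c(\alpha\varepsilon)^{-2},\ \exp\Big(cD^{1/3}\ln^{2/3}\frac1{\alpha\varepsilon}\Big)\Big\}.$$
*This holds even if it is known that $\Sigma=I$ and $m=\pm3\varepsilon e_1$.*

Up to a factor of order $\ln^{4/3}D$, the logarithm of the sample complexity is therefore
$$D^{1/3}\ln^{2/3}\frac1{\alpha\varepsilon}+\ln\frac1{\alpha\varepsilon},$$
simultaneously in the dimension, the retained mass and the accuracy. Both proofs are given in Appendix B.

## A Technical Lemmas

The next two propositions collect known results.

**Proposition 2.**

1. *A real log-concave variable of variance one has density at most $1$. Any real log-concave variable $Y$ satisfies $\mathbb P(|Y|>u\sqrt{\mathbb EY^2})\le e^{1-u}$ for $u\ge0$* (Lovász and Vempala, 2007, Section 5).
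2. *A log-concave density $h=e^{-W}$ on $\mathbb R^D$ satisfies $\int Wh\le\inf W+D$* (Bobkov and Madiman, 2011).
3. *If $h$ is uniform on a convex body, that body is contained in $E_h$* (Kannan et al., 1995, Theorem 4.1).

**Proposition 3.** *Let $q$ be a polynomial of degree at most $p$ on $\mathbb R^D$.*

1. *If $B$ is a ball and $A\subset B$ has positive volume, then $\sup_B|q|\le(4D|B|/|A|)^p\sup_A|q|$* (Brudnyi and Ganzburg, 1973).
2. *If $r'\ge r$, then $\sup_{B(z,r')}|q|\le(2r'/r)^p\sup_{B(z,r)}|q|$* (Chebyshev's extremal inequality, applied on each line through $z$).

**Lemma 5.** *With probability at least $0.98$, the image of $h$ under $\Phi$ satisfies (5).*

*Proof.* Barycentric coordinates are affinely invariant, so we may assume that $h$ has mean zero and identity covariance. Let $X$ be one of the first $D+1$ observations, and let $H$ be the affine hull of the other $D$. Since $f\le\Lambda h$, Proposition 2 and Markov's inequality give
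$$\mathbb P\big(\operatorname{dist}(X,H)<1/M\big)\le\frac{2\Lambda}M,\qquad\mathbb P(\|X\|>M)\le\frac\Lambda M,\qquad\mathbb P\big(W(X)>\inf W+M\big)\le\frac{\Lambda D}M.$$
Outside an event of probability at most $(D+1)(D+3)\Lambda/M\le0.02$, none of these occurs for any vertex.

If $\|\Phi(x)\|\le1$, all barycentric coordinates of $x$ are nonnegative. By convexity, $x\in S$ and $W(x)\le\inf W+M$. This gives the first two properties in (5).

Each barycentric coordinate is $M$-Lipschitz. Also, $\Phi$ vanishes at the centroid of the simplex, which has norm at most $M$. Therefore
$$\|\Phi(x)\|\le D^{3/2}(D+1)M(\|x\|+M)\le\tfrac12M^3(\|x\|+M).$$
Since $\int\|x\|^2h=D\le M^2$ and $E_h=B(0,D+1)\subset B(0,M)$, the last two properties follow. ∎

## B Proofs in the Gaussian setting

In the Gaussian case, the decrease of the potential $W$ under smoothing cancels the loss of entropy to first order in $t$.

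**Lemma 6.** *For $f\in\mathcal G(\alpha)$ and $h=f$, the value $\kappa=\min\{tD,\ 2t^2D+2\ln(1/\alpha)\}$ is admissible.*

*Proof.* The model $\mathcal G(\alpha)$ is affinely invariant. On $S$, we have $W=\frac12\|\Psi\|^2+\text{const}$, where $\Psi(x)=\Sigma^{-1/2}(x-m)$. Let $T$ be the Knothe map of $h\mathbb 1_K/h(K)$, and put $F=\Psi\circ T$.

The law of $F(G)$ is $\gamma$ conditioned on a set of measure $e^{-A}\ge\alpha h(K)$. Its divergence from $\gamma$ equals $A$. By the inequality of Talagrand (1996), it can be coupled with $\gamma$ at mean squared distance at most $2A$. Hence
$$\|F-\mathbb EF\|_{L^2(\gamma)}\ge\sqrt D-\sqrt{2A},\qquad\text{and so}\qquad\|F-\mathbb EF\|^2_{L^2(\gamma)}\ge D-2\sqrt{2AD}.$$
Since $\Psi\circ P_tT=P_tF$, the Hermite expansion gives
$$\Delta(K)=\tfrac12\big(\|F\|_{L^2(\gamma)}^2-\|P_tF\|_{L^2(\gamma)}^2\big)\ge\tfrac12(1-e^{-2t})\,\|F-\mathbb EF\|_{L^2(\gamma)}^2.$$
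As $t-t^2\le\frac12(1-e^{-2t})\le t$, we conclude that
$$tD-\Delta(K)\le t^2D+2t\sqrt{2AD}\le2t^2D+2A.$$
Together with $\Delta(K)\ge0$, this proves (7). ∎

**Proof of Theorem 3.** Run the estimator of Section 2 with $p=2$, $\Lambda=1$ and accuracy $\varepsilon'=\varepsilon\alpha^4/(48D)$. Then $\ell\le C\ln(D/(\alpha\varepsilon))$. Take $t=\min\{1,(\ell\ln D/D)^{1/3}\}$, and take $\kappa$ from Lemma 6.

Put $Y=D^{1/3}(\ell\ln D)^{2/3}$. Then $\kappa\le2Y+2\ln(1/\alpha)$. By (16), $\ln\binom{D+k}k\le6Y$: use the first bound if $t<1$, and the second if $t=1$, in which case $\ell\ln D\ge D$. The hypothesis on $n$ thus implies (10). By Proposition 1, with probability at least $0.9$, the polynomial $q=\hat V-V$ satisfies $|q|\le\varepsilon'$ on $E_f$.

It remains to extrapolate. Choose coordinates in which $m=0$ and $\Sigma=I$. Every one-dimensional marginal of $f$ has second moment at most $1/\alpha$, so $\|m_f\|\le1/\alpha$. It also has density at most $1/(\alpha\sqrt{2\pi})$. A density bounded by $s$ has variance at least $1/(12s^2)$, so $\Sigma_f\succeq(\alpha^2/2)I$. Hence $B(m_f,\alpha)\subset E_f$.

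For every $x$ we have $\|x-m_f\|\le(1+\|x\|)/\alpha$. Proposition 3 therefore gives
$$|q(x)|\le4\alpha^{-4}(1+\|x\|)^2\varepsilon'\le b(1+\|x\|^2),\qquad b=\frac{\varepsilon}{6D}.$$
Consequently,
$$\int\big|\alpha_Se^{-\hat V}-\varphi_{0,I}\big|=\int|e^{-q}-1|\,d\gamma\le e^b(1-2b)^{-D/2}-1\le e^{3bD}-1\le\varepsilon.$$
In particular $e^{-\hat V}$ is integrable. Since $\hat V$ has degree at most two, we can write $e^{-\hat V}=\varphi_{\hat m,\hat\Sigma}/\hat\alpha$. This defines the estimators, which are chosen arbitrarily when $e^{-\hat V}$ is not integrable. The last display gives $|\alpha_S/\hat\alpha-1|\le\varepsilon$. The triangle inequality then gives $\|\varphi_{\hat m,\hat\Sigma}-\varphi_{0,I}\|_{L^1}\le2\varepsilon$. ∎

**Proof of Theorem 4.** Write the first coordinate as $x_1=4\alpha u$, and put $\delta=12\alpha\varepsilon$. In Lemma 4, take $\pi_1$ proportional to $e^{-8\alpha^2u^2}$ on $[-1,1]$. Take for $\pi_2$ the law $\gamma_d$ conditioned on $B(0,r_1)$, where $r_1$ is any radius with $\gamma_d(B(0,r_1))\ge0.99$. In the coordinates $(x_1,y)$, the densities of that lemma are restrictions of $\varphi_{\pm3\varepsilon e_1,I}$ to convex sets.

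We check that they belong to $\mathcal G(\alpha)$. By concavity in $\alpha\in(0,1/2]$, the standard Gaussian measure of $[-4\alpha,4\alpha]$ is at least $1.9\alpha$. If $\pi(S)\ge0.9$, the retained mass is thus at least
$$e^{-\delta-9\varepsilon^2/2}\cdot1.9\alpha\cdot0.99\cdot0.9\ge\alpha.$$
For small $\varepsilon$, the two Gaussians are at total variation distance greater than $2\varepsilon$. An $\varepsilon$-accurate estimator therefore yields a test as in Lemma 4, and $n\ge\delta^{-2}/2$. When $\ell_0\ge d$, this also gives $n\ge\exp(d^{1/3}\ell_0^{2/3})$.

Suppose now that $\ell_0<d$. Put
$$a=(\ell_0/d)^{1/3},\qquad r_0^2=(1-a)d,\qquad r_1^2=(1+a)d,\qquad Y=a^2d=d^{1/3}\ell_0^{2/3}.$$
The standard chi-square bounds give $\gamma_d(\|y\|>r_1)\le e^{-Y/8}$ and $\gamma_d(\|y\|<r_0)\le e^{-Y/4}$. Since $Y\ge\ell_0$, the radius $r_1$ is allowed when $\varepsilon_0$ is small, and $\sigma\le2e^{-Y/4}$.

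Here $\lambda^2=a^2/4$, so (15) gives $\zeta\le4d\,e^{-Y/20}$. By Lemma 4, for $\varepsilon_0$ small enough,
$$n\ge\frac{e^{Y/40}}{12\sqrt d}\ge e^{Y/80}.$$
Since $d\ge D/2$ and $\ell_0\ge\frac12\ln(1/(\alpha\varepsilon))$, the theorem follows. ∎
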